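# The Deterministic Modified Perceptron Algorithm is Exponential under the First-Row Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barr proposed to derandomize the rescaled perceptron algorithm by running $2n$ parallel tracks, and claimed that $O(\log(1/\rho))$ rounds suffice, where $n$ is the dimension and $\rho$ the margin. Suppose that the first violated row is always chosen. For every $n\ge 8$ and all small $\rho$, we construct twelve inequalities on which the algorithm needs $\Omega(1/(n^3\rho^2))$ rounds. Under the same rule, the order $1/\rho^2$ persists for any set of fewer than $e^{n/20000}/10$ starting vectors, any tolerance up to $10^{-4}$ and any even number $R\ge10$ of perceptron steps per round. In dimensions 3 and 4, the algorithm declares a feasible system infeasible however the rows are chosen.

## 1 Lower Bounds for the Deterministic Modified Perceptron Algorithm

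### 1.1 Historical Background

Given an $m\times n$ matrix $A$ without zero rows, we look for $x\neq0$ with $Ax\ge0$. Write $\bar a=a/\|a\|$. The *margin* of $A$ is $\max_{\|p\|=1}\min_a\bar a\cdot p$, where $a$ runs through the rows. If the margin is at least $\rho$, Novikoff's theorem [12] bounds the number of updates of the normalized perceptron algorithm by $1/\rho^2$. This number can be exponential in the size of the input.

#### 1.1.1 Rescaled Perceptron Algorithms

Dunagan and Vempala [8] obtained a running time polynomial in $m$, $n$ and $\log(1/\rho)$. In each round they draw a random vector, make it nearly feasible by a procedure of Blum, Frieze, Kannan and Vempala [5], and stretch the rows in the resulting direction. They asked whether the randomness can be removed.

Barr [3] answered by starting one track from each of the vectors $\pm e_1,\dots,\pm e_n$ and letting every track carry its vector from round to round. One of these starts has inner product at least $1/\sqrt n$ with a given unit solution. Ivanov [10] has recently shown that no set of $2n$ unit vectors guarantees more.

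Deterministic polynomial algorithms that rescale in other directions are due to Betke [4], Peña and Soheili [13], Hoberg and Rothvoss [9], and Dadush, Végh and Zambelli [6]. The kernel algorithm of [6] resembles one of Barr's tracks without its perceptron steps, but it solves the alternative system.

The closest negative results that we know are the exponential examples for the unmodified perceptron [1] and the examples of Li and Terlaky [11], in which one Peña–Soheili rescaling decreases the margin. We know of no earlier superpolynomial lower bound for Barr's algorithm.

#### 1.1.2 The Algorithm with Parallel Tracks

We state the algorithm of [3] with its parameters left free. Arithmetic is exact. A row is *$\sigma$-violated* at $x$ if $\bar a\cdot x<-\sigma\|x\|$.

**Algorithm 1.1** *Parallel Tracks*

Parameters: a finite set $V$ of unit vectors, a tolerance $\sigma>0$, a positive integer $R$ and a limit $T\le\infty$.

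Each $v\in V$ starts a track with $x=v$ and its own copy of $A$. Every track repeats the following *round*.

1. *(Wiggle)* While some row $a$ is $\sigma$-violated, set $x\leftarrow x-(\bar a\cdot x)\bar a$. Discard the track if this needs more than $T$ steps.
2. *(Rescaling)* Normalize $x$ and set $A\leftarrow A(I+xx^T)$.
3. *(Perceptron)* Do the following $R$ times: choose a row with $a\cdot x\le0$ and set $x\leftarrow x+\bar a$.

A track *finds a solution* if $Ax\ge0$ after its wiggle phase or after a perceptron step. If all tracks are discarded, the answer is "No solution exists".

*Barr's parameters* are $V=\{\pm e_i\}$, $\sigma=1/(32\sqrt n)$, $R=4n$ and $T=(\log n)/\sigma^2$. He allows any admissible row in steps 1 and 3. The *first-row rule* takes the admissible row of least index.

### 1.2 Results

We prove three statements.

- Under the first-row rule, with $V=\{\pm e_i\}$, $n\ge8$, $\sigma\le1/(32\sqrt n)$ and even $R\ge10$, twelve rows force $\Omega(\sigma^2/(R\rho)^2)$ rounds for small $\rho$ (Theorem 1.1).
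- Under the same rule, with $\sigma\le10^{-4}$ and even $R\ge10$, every $V$ with $|V|<e^{n/20000}/10$ can be made to need $\Omega(1/(R\rho)^2)$ rounds for small $\rho$ (Theorem 1.2).
- If $n\ge3$, $T<\infty$, $\sigma\le1/50$ and $R\sigma\le1/4$, then for every finite $V$ there is an input on which the answer is wrong under every rule (Theorem 1.3).

The first two hold also for $T=\infty$. Within their ranges, neither a smaller tolerance, nor longer phases, nor exponentially many tracks improve on the dependence $1/\rho^2$ of Novikoff's theorem. We do not settle whether some other rule makes the algorithm polynomial when $T=\infty$.

These results contradict Theorem 1.3 of [3], whose proof has two gaps. The estimate $\|z'\|^2\le9/16$ replaces $(v\cdot z)^2$ by $1$, although only $(v\cdot z)^2\ge1/n$ is assumed. Moreover, that assumption is verified for the starting vectors but used in every round.

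#### 1.2.1 How to Hold a Track

Let $x$ lie just behind the edge of a thin wedge of solutions. A rescaling nearly doubles its distance from the edge, and the perceptron steps reduce that distance. We add a row that pushes $x$ forward only while the distance exceeds a threshold of order $\beta$. The distance then stays of order $\beta$, and each rescaling widens the wedge by a factor of only $1+O(\beta^2)$. This resembles the control of an unstable linear system by quantized feedback [7].

#### 1.2.2 How to Catch Every Track

The mechanism just described takes five rows. Below them we list further rows, which steer every starting vector into position during the first wiggle phase. They are not used again while the track is held.

### 1.3 The Construction

For a unit vector $w$ we write $x_w=x\cdot w$. With $M=I+xx^T$ and $\|x\|=1$ we have
$$Ma\cdot Mb=a\cdot b+3(a\cdot x)(b\cdot x),\qquad Ma\cdot x=2\,a\cdot x.\tag{1}$$

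**Lemma 1.1** *Let $w,y,z$ be orthonormal, and let $x$ be a unit vector with $x_w=x_y=0$. Put $\nu=\sqrt{1+3x_z^2}$ and $z'=Mz/\nu$. Then $M$ fixes $w$ and $y$, the vectors $w,y,z'$ are orthonormal, and $x_{z'}=2x_z/\nu$. For every $a$,*
$$Ma\cdot(x-x_{z'}z')=\frac{2}{\nu^2}\,a\cdot(x-x_zz).$$

**Proof:** The first assertions follow at once from (1). The left side of the last one is
$$2a\cdot x-\frac{2x_z}{\nu^2}(a\cdot z+3x_z\,a\cdot x),$$
which equals the right side because $\nu^2-3x_z^2=1$. □

Let $\beta,\theta>0$ and $\varepsilon=\theta\beta$. For orthonormal $w,y,z$, let $x^\perp$ be the component of $x$ orthogonal to all three. A track is *trapped with parameter $\lambda$* if the following conditions hold for some such triple.

(i) Its first five rows are
$$\begin{aligned}
a_1&=y+3\beta^2w+\lambda\varepsilon z, & a_2&=w, & a_3&=w+\lambda\beta z,\\
a_4&=-w-\beta y+\lambda\varepsilon z, & a_5&=-y.
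\end{aligned}\tag{2}$$

(ii) Every further row satisfies $a\cdot x^\perp\ge0$.

(iii) We have $x\ne0$, $x_w=x_y=0$ and $2R\varepsilon\le -x_z/\|x\|\le3.1\beta$.

The vector of a trapped track is not a solution, since $a_3\cdot x<0$.

**Lemma 1.2** *Let $\sigma\le1/2$, let $R\ge10$ be even, and let $\theta\le1/(300R)$. Let $\beta$ be sufficiently small in terms of $\sigma,R,\theta$. Suppose that a track is trapped with $\lambda=1$ after its first wiggle phase. Under the first-row rule it finds no solution in the first $\lfloor1/(2000\beta^2)\rfloor$ rounds, and each later wiggle phase in these rounds needs two steps.*

**Proof:** We follow a trapped track to the end of its next wiggle phase and show that it is trapped again. Implied constants may depend on $R$.

*Rescaling.* By Lemma 1.1, conditions (i) and (ii) survive with $z'$ in place of $z$, and $\lambda$ is multiplied by $\nu\le1+15\beta^2$. Hence $1\le\lambda\le1.01$ during the rounds considered. Rename $z'$ as $z$, and write $x_z=-r\beta$ and $x_w=\xi\beta^2$ from now on. The perceptron phase begins with
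$$\|x\|=1,\qquad x_w=x_y=0,\qquad 3.9R\theta\le r\le6.2.$$

*Perceptron phase.* The first step adds $\bar a_1$, because $a_1\cdot x=\lambda\varepsilon x_z<0$. It gives $\xi=3+O(\beta^2)$. All later steps will use $a_2$, $a_3$ or $a_4$, so that $x_y=1+O(\beta)$ throughout. Thus $a_1$ is not chosen again, and $a_5\cdot x<0$ prevents the track from finding a solution.

When $\xi$ is positive and $\xi,r=O(1)$, we have
$$a_2\cdot x>0,\qquad a_3\cdot x=\beta^2(\xi-\lambda r),\qquad a_4\cdot x=-\beta+O(\beta^2)<0.$$
The steps therefore come in pairs of two kinds.

- If $\lambda r\ge\xi$, then $\bar a_3$ is added. Now $x_w$ is close to $1$, so $\bar a_4$ is added. This *active pair* changes $x_w$ by
$$\frac1{\|a_3\|}-\frac1{\|a_4\|}=\frac{1+\lambda^2\theta^2-\lambda^2}{2}\,\beta^2+O(\beta^4).$$
The change in $\xi$ lies in $[-0.011,\,0.001]$.
- If $\lambda r<\xi$, then $\bar a_4$ is added. Now $x_w$ is close to $-1$, so $\bar a_2$ is added. This *idle pair* increases $x_w$ by $1-1/\|a_4\|=O(\beta^2)$ and decreases $r$. Hence all subsequent pairs are idle too.

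A step with $a_3$ decreases $r$ by an amount in $[0.99,1.01]$. All other steps together decrease it by at most $1.01R\theta<0.01$.

During the first four active pairs, $\xi$ stays in $[2.95,3.01]$, so an active pair requires $r\ge2.92$. After four active pairs we would have $r\le6.2-3.96<2.92$. There are consequently at most four, and the first idle pair begins no later than step 10. At that moment $r<3.01$.

At the end of the phase we have $r\ge2.92-1.01-0.01$ if there was an active pair, and $r\ge3.9R\theta-1.01R\theta$ otherwise. In both cases
$$2.8R\theta\le r\le3.01.\tag{3}$$
Since $R$ is even, the last step is the first half of an idle pair. The phase ends with $x_w=-1+O(\beta)$, $x_y=1+O(\beta)$ and $\|x\|=\sqrt3+O(\beta)$.

*Wiggle phase.* The first $\sigma$-violated row is $a_2$, and its step makes $x_w$ exactly zero. The values of $a_3$ and $a_4$ are then $O(\beta)$, so the next row is $a_5$. Its step makes $x_y$ exactly zero.

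No step since the rescaling has changed $x^\perp$. Thus $x=x^\perp-r\beta z$ and $\|x\|=1+O(\beta^2)$. By (i) and (ii), every row has $\bar a\cdot x\ge-r\beta$, and the phase ends. Condition (iii) follows from (3). □

It remains to lead all tracks into the trap.

**Theorem 1.1** *There is an absolute constant $c>0$ with the following property. Let $n\ge8$, $V=\{\pm e_i\}$ and $\sigma\le1/(32\sqrt n)$, and let $R\ge10$ be even. For every $\rho$ sufficiently small in terms of $n,\sigma,R$, there is a $12\times n$ matrix of margin at least $\rho$ on which Algorithm 1.1 with the first-row rule finds no solution in the first $c\sigma^2/(R\rho)^2$ rounds. This holds for every $T$. If $T\ge9$, no track is discarded in these rounds.*

**Proof:** Split the coordinates into eight groups of sizes $n_1,\dots,n_8$ differing by at most one. Take five rows of a Hadamard matrix of order 8. In each, replace the $j$th entry $\pm1$ by $n_j$ copies of $\pm1/\sqrt{8n_j}$. This gives orthonormal vectors $w,y,z,s,t$. A starting vector from group $j$ has inner product $\pm\alpha$ with each of them, where $\alpha=1/\sqrt{8n_j}$.

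Put $q=\lceil n/8\rceil$ and
$$\delta=\sigma\sqrt{8q}\le\frac1{24},\qquad\eta=2\delta,\qquad\kappa=c_0\delta,\qquad\theta=\frac{\sigma}{300R\delta},$$
where $c_0$ is a small absolute constant. The matrix consists of the rows (2) with $\lambda=1$, followed by
$$\begin{aligned}
a_6&=t, & a_7&=-z+\kappa t, & a_{8},a_9&=\pm s+t/4+\eta(y-w-z),\\
a_{10},a_{11}&=\pm s+\kappa t, & a_{12}&=z+\beta t.
\end{aligned}$$

*The first wiggle phase.* Fix a track, and measure coordinates and row values in units of $\alpha$. The part of $x$ orthogonal to the five vectors does not change, and $\|x\|\le1$. Since $8n_j-5\ge3q/2$, the threshold $\sigma\|x\|/\alpha$ stays in $[0.4\delta,\delta]$.

First consider the limiting rows, with $\kappa=\beta=0$. At most four steps with rows among $a_1,\dots,a_7$ produce
$$x_w=x_y=0,\qquad x_t\in\{0,1\},\qquad x_z\in\{-1,0\},\qquad |x_s|=1.$$
One of $a_8,a_9$ now has positive value. The other, which we call $g$, has $g\cdot x\in[-1,-2/3]$. As $17/16\le\|g\|^2\le13/12$, the next step adds $\mu g$ with $8/13\le\mu\le16/17$. Afterwards
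$$x_y=-x_w=\eta\mu>1.2\delta,\qquad x_z<-1.2\delta,\qquad|x_s|\ge\tfrac1{17}>1.2\delta,\qquad x_t\ge\tfrac2{13}.$$

The rows $a_2$ and $a_5$ are used next. They leave $g\cdot x=-2\eta^2\mu\ge-\delta/3$, so $g$ is not used again. Then one of $a_{10},a_{11}$ is used, and finally $a_{12}$. At that point all row values are nonnegative.

In this run of at most nine steps, every chosen row has normalized value below $-1.2\delta$. Every row passed over has normalized value at least $-\delta/3$. Restoring $\kappa$ and $\beta$ changes these values by $O(\kappa+\beta)$, with an absolute constant. For small $c_0$ and $\beta$, the actual run therefore uses the same rows and stops at the same time.

*The track is trapped.* The last two rows used are orthogonal to $w$ and $y$, so $x_w=x_y=0$ exactly. The step with $a_{10}$ or $a_{11}$ gives $|x_s|=\kappa x_t$. The last step increases $x_t$ and gives $x_z=-\beta x_t$. Hence $|x_s|\le\kappa x_t$ at the end, which implies (ii). In the original units, $\sigma/(7\delta)\le\alpha/7\le x_t\le\|x\|\le1$, which implies (iii).

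*The margin.* The vector $p=t+(\kappa/2)z+(\kappa\varepsilon/4)(w-y)$ satisfies $a\cdot p\ge\kappa\varepsilon/4$ for all twelve rows. The rows and $p$ have length at most $1.1$, so the margin is at least
$$\frac{\kappa\varepsilon}5=\frac{c_0\sigma\beta}{1500R}.$$
Take $\beta=1500R\rho/(c_0\sigma)$ and apply Lemma 1.2. □

**Corollary 1.1** *With Barr's parameters and the first-row rule, Algorithm 1.1 needs $\Omega(1/(n^3\rho^2))$ rounds in the worst case, for every $n\ge8$ and all sufficiently small $\rho$.*

For $n=16$, rational $c_0$ and $\rho=2^{-L}$, the matrix is rational and has $O(L)$ bits. The number of rounds is thus exponential in the length of the input.

#### 1.3.1 Exponentially Many Tracks

A larger set $V$ can contain a much better approximation to a solution. Two extra rows for each starting vector remove this advantage.

**Theorem 1.2** *There is an absolute constant $c>0$ with the following property. Let $V$ be any nonempty set of fewer than $e^{n/20000}/10$ unit vectors, let $\sigma\le10^{-4}$, and let $R\ge10$ be even. For every $\rho$ sufficiently small in terms of $\sigma,R$, there is a matrix with $2|V|+8$ rows and margin at least $\rho$ on which Algorithm 1.1 with the first-row rule finds no solution in the first $c/(R\rho)^2$ rounds. This holds for every $T$. If $T\ge3/\sigma^2$, no track is discarded in these rounds.*

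**Proof:** A uniformly random unit vector $f$ satisfies $\Pr(|f\cdot v|>b)\le2e^{-nb^2/2}$; see [2, Lemma 2.2]. A union bound gives orthonormal $w,y,z,s,t$ whose inner products with all members of $V$ are at most $0.01$ in absolute value. Let $u_v$ be the component of $v$ orthogonal to these five vectors. Then $0.999\le\|u_v\|^2\le1$.

Put $\theta=1/(300R)$ and $\eta=30\sigma$. After the rows (2) with $\lambda=1$, list all the rows $h_v$, then all the rows $k_v$, and then $g_1,g_2,g_3$, where
$$h_v=-u_v+s+t-z,\qquad k_v=-u_v+t/2\qquad(v\in V),$$
$$g_1=-s+t/8+\eta(y-w),\qquad g_2=-s+t/16,\qquad g_3=z+\beta t.$$
We follow the first wiggle phase from $v\in V$. Throughout it, $\|x\|\le1$ and $x_t$ does not decrease. Every step multiplies $\|x\|^2$ by at most $1-\sigma^2$. A step with one of the rows (2) increases $x_z$ by an amount in $[0,\beta]$.

*The rows $h$.* As long as only the rows (2) and the rows $h$ are used, let $S$ be the sum of the coefficients with which the latter have been added. Then
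$$u_v\cdot x\ge0.999-S,\qquad|x_s-S|\le0.01,\qquad|x_t-S|\le0.01,\qquad -x_z\le S+0.01.$$
In particular $\|x\|\ge0.49$, so after $O(\sigma^{-2})$ steps none of these rows is $\sigma$-violated. At that moment
$$-2\sigma\le h_v\cdot x\le4S-0.969,$$
and hence $S\ge0.242$. From now on $\|x\|\ge x_t\ge0.23$. The whole phase therefore has at most $2\ln(1/0.23)/\sigma^2<3/\sigma^2$ steps.

*The rows $k$.* Continue until no row preceding $g_1$ is $\sigma$-violated. These steps do not decrease $x_s$, and only the rows (2) increase $x_z$. For small $\beta$ we reach
$$x_s\ge0.23,\qquad x_z\le-0.23,\qquad|x_w|,|x_y|\le1.1\sigma,\qquad k_{v'}\cdot x\ge-1.2\sigma\quad(v'\in V).$$

*The last five steps.* Now $g_1\cdot x\le-0.104$, so the next step adds $\mu g_1$ with $0.1\le\mu\le1$. It increases $x_t$ by at least $1/80$, which makes every $k_{v'}\cdot x$ positive. It also gives
$$x_w\le-1.9\sigma,\qquad x_y\ge1.9\sigma,\qquad 0<x_s-x_t/8=\eta(x_y-x_w)\le1890\sigma^2<0.19\sigma.$$
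The rows $a_2$ and $a_5$ are used next, and they make $x_w=x_y=0$.

The rows $k_{v'}$ and $h_{v'}=k_{v'}+t/2+s-z$ have positive values for the rest of the phase. The row $g_1$ is not $\sigma$-violated, since $g_1\cdot x\ge-0.19\sigma$ and $\|x\|\ge0.23$. The row $g_2$ is $\sigma$-violated, since $g_2\cdot x\le-x_t/16$. Its step gives $x_s=x_t/16$, after which $g_1\cdot x>0$. Finally $g_3$ is used. This increases $x_t$, gives $x_z=-\beta x_t$, and ends the phase.

At the end $0<x_s\le x_t/16$ and all $k_{v'}\cdot x$ are positive, which gives (ii). Condition (iii) holds because $0.23\le x_t/\|x\|\le1$.

For small $\beta$, the vector $t+z/2+(\varepsilon/4)(w-y)$ shows that the margin is at least $\varepsilon/5$. Take $\beta=1500R\rho$ and apply Lemma 1.2. □

#### 1.3.2 A Wrong Answer under Every Rule

The last example uses a different mechanism. The tracks converge to a direction that is nearly feasible but orthogonal to the solutions. When that direction ceases to be nearly feasible, $T$ wiggle steps are too few to leave it.

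**Theorem 1.3** *Let $n\ge3$, let $V$ and $T$ be finite, and suppose that $\sigma\le1/50$ and $R\sigma\le1/4$. There is a $3\times n$ matrix of positive margin on which Algorithm 1.1 answers "No solution exists", however the rows are chosen.*

**Proof:** Choose orthonormal $f,w,z$ with $v\cdot w\neq0$ for all $v\in V$. The rows are
$$-f+\varepsilon z,\qquad f+dw+\varepsilon z,\qquad f-dw+\varepsilon z,$$
where first $d>0$ and then $\varepsilon>0$ will be taken small. The vector $z$ shows that the margin is positive.

We begin with $\varepsilon=0$ and consider *relaxed runs*. In these, a wiggle phase consists of at most $T$ projection steps with arbitrary rows, and the run continues only if no row is then $\sigma$-violated. The other phases are unchanged.

The current rows span a plane. Give it an orthonormal basis, again called $f,w$, in which they are positive multiples of $-f$, $f+d_+w$ and $f-d_-w$. Put
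$$\Delta=\max(d_+,d_-),\qquad X=x_f,\qquad W=x_w,$$
and let $P$ be the distance of $x$ from the plane. By symmetry we may assume $W>0$ at the start. We claim that, for small $d$, every relaxed run keeps $W>0$ and has a bounded number of rounds.

*One rescaling.* Suppose that $\|x\|=1$, $W>0$, $\Delta\le0.1$, and that no row is $\sigma$-violated. The first and third rows give
$$|X|\le1.01\sigma,\qquad d_-W\le2.01\sigma.\tag{4}$$
Put $E=1+3X^2$ and $D=\sqrt{E+3W^2}$. By (1), Gram–Schmidt applied to $Mf,Mw$ gives the new values
$$d_\pm'=\frac{D\,d_\pm}{E\pm3XWd_\pm},\qquad X'=\frac{2X}{\sqrt E},\qquad W'=\frac{2W}{D\sqrt E},\qquad P'=\frac PD.\tag{5}$$
In particular, $P/W$ is divided by at least $1.99$.

*Early rounds.* Fix $K$. In the first $K$ rounds we have $\Delta=O(d)$. The wiggle and perceptron steps change $W$ by $O(d)$ and do not change $P$. By taking $K$ large and then $d$ small, we make $P/W$ as small as we please at the $K$th rescaling.

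*Later rounds.* We show by induction that $P/W\le0.01$ and $\Delta\le0.1$ just before each rescaling from the $K$th on. These bounds and (4) give $W\ge0.99$. By (5), each of $d_\pm$ is multiplied by a number in $[1.9,2.013]$, and $d_+/d_-$ is multiplied by at most $e^{\Delta/8}$. The values of $\Delta$ at the rescalings so far sum to at most $0.22+O(d)$. Together with (4), this gives
$$d_-'\le4.1\sigma,\qquad d_+'\le1.05\,d_-'<0.1,\qquad W'\ge0.98,\qquad|X'|\le0.05.$$

In the following perceptron phase $|W|\le2.1$. The second and third rows can be chosen only when $X\le0.21$, and they increase $X$ by an amount in $[0.99,1]$. The first row can be chosen only when $X\ge0$, and it decreases $X$ by $1$. Thus $|X|\le1.21$, and at most $(R+1.25)/1.99$ steps use the second or third row. Throughout the phase,
$$W\ge0.98-4.1\sigma(R+1.25)/1.99>0.41.$$

The first projection of the next wiggle phase leaves a planar component of length at least $0.28$, at an angle of at most $0.1$ from $w$. Each further projection retains this angle bound and at least $0.98$ of the length. Hence $W\ge\mu:=0.27\cdot0.98^T$.

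Also, each step of these two phases changes $W$ by at most $3\Delta'$, where $\Delta'=\max(d_+',d_-')$. From one rescaling to the next, $P/W$ is therefore divided by at least
$$1.99\max\{\mu,\ 1-4(R+T)\Delta'\}.$$
As $\Delta'$ grows geometrically and stays below $0.1$, this quantity is less than $1$ in a number of rounds bounded in terms of $R$ and $T$ alone. A sufficiently large $K$ thus keeps $P/W\le0.01$, and the induction is complete.

The geometric growth of $\Delta$ also shows that every relaxed run has fewer than $K_1$ rescalings, for some $K_1$. This proves the claim. Note that $W>0$ excludes $Ax\ge0$, which would require $d_-W\le X\le0$.

*Positive $\varepsilon$.* Suppose that, for a sequence $\varepsilon\to0$, some track reaches $Ax\ge0$ or performs $K_1$ rescalings. Stop it at the first such event. There are finitely many starting vectors and finitely many sequences of operations of this length, so we may assume that both are the same for all these $\varepsilon$.

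The operations are continuous while $x\ne0$, and the conditions defining a relaxed run are weak inequalities. Passing to the limit step by step gives a relaxed run that reaches $Ax\ge0$ or performs $K_1$ rescalings. This contradicts the claim. For small $\varepsilon$, every track is therefore discarded. □

Barr's parameters have $R\sigma=\sqrt n/8$, which gives the following.

**Corollary 1.2** *For $n=3$ and $n=4$, Algorithm 1.1 with Barr's parameters rejects a strictly feasible system under every rule for choosing rows. The same holds with any finite set of starting vectors in place of $\{\pm e_i\}$.*
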